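# Discrete faithfulness to a Gaussian distribution is undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

It is shown that no algorithm decides, given a rational positive definite covariance matrix, whether some discrete distribution has exactly the independence facts of the Gaussian distribution with that covariance. When such a discrete distribution exists, the number of states it needs has no computable bound. Thus the passage from Gaussian to discrete independence, which succeeds for almost every Gaussian Bayesian network, has no effective description in general.

## 1 INTRODUCTION

The first distributions known to be faithful to an arbitrary directed acyclic graph were Gaussian (see Spirtes et al. 1993). Meek (1995) observed that a Gaussian example does not settle the matter for discrete variables. He supplied the discrete examples, for every graph and every statespace, and deduced the strong completeness of d-separation. Similar theorems were later proved for chain graphs (Peña 2009) and for other classes of distributions (Boeken et al. 2024). Behind these results is a general question: when can the independence facts of a Gaussian distribution be reproduced by discrete variables? Studený (2005, Chapter 9) asked whether this is always possible for nonsingular Gaussian distributions, perhaps even with positive binary distributions. The question is recalled by Boege et al. (2025), and the Gaussian patterns on four variables are classified by Lněnička and Matúš (2007). In this paper I show that the Gaussian distributions for which it is possible form an undecidable class. No graphical criterion or list of counterexamples that can be checked mechanically describes them.

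The closest earlier results are those of Li (2023, 2024) and Kühne and Yashfe (2022), who showed that implication between discrete independence statements is undecidable. The idea of encoding a word problem in independence statements is theirs. Their encodings make some variables functions of others, which cannot happen in a nonsingular Gaussian distribution. In the present problem every instance must be the complete list of independence facts of such a distribution, and that distribution must be written down without knowing the answer. The construction therefore takes a different form. The Gaussian distribution ignores the group, and the group determines only whether discrete variables can imitate it.

## 2 FAITHFULNESS TO A GAUSSIAN DISTRIBUTION

Throughout, a **discrete** distribution is one in which each variable has finitely many states. It is **positive** if every combination of states has nonzero probability. Gaussian variables are real valued, and covariance matrices are positive definite. Independence statements have the form $A\perp\!\!\!\perp B\mid C$ for disjoint sets of variables.

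A distribution is **faithful to** a covariance matrix $\Sigma$ if the independence statements true in it are exactly those true in $N(0,\Sigma)$. The classical results can be put as follows.

**Theorem 1 (Meek, Spirtes et al.)** *Fix a directed acyclic graph and a discrete statespace with at least two states per variable. For almost every Gaussian Bayesian network on the graph, some positive distribution on that statespace is faithful to its covariance matrix.*

The main result concerns the covariance matrices which this theorem leaves out. Let $w$ be a word in the generators of a finitely presented group $\Gamma$. Say that $w$ **survives** if some homomorphism from $\Gamma$ to a finite group sends $w$ to an element other than the identity.

**Theorem 2 (Reduction)** *There is an algorithm which, given a finite presentation of a group and a word $w$, produces a rational covariance matrix $\Sigma_w$ such that*

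*(i) if $w$ survives, some positive discrete distribution is faithful to $\Sigma_w$;*

*(ii) if $w$ does not survive, no discrete distribution is faithful to $\Sigma_w$.*

*For a fixed presentation the number of variables is at most linear in the length of $w$.*

The empty word answers Studený's question negatively. The substance of the theorem is that one family of matrices contains both kinds of instance, and that by a theorem of Slobodskoi (1981) they cannot be told apart.

**Theorem 3 (Undecidability)** *No algorithm decides whether a given rational covariance matrix has a faithful discrete distribution. The same is true for faithful positive discrete distributions.*

In Theorem 1 two states per variable are always enough. In general the number of states can be enormous even when it is finite.

**Theorem 4 (Statespaces)** *For every computable function $f$ there is a rational covariance matrix, on some number $n$ of variables, which has a faithful positive discrete distribution but has no faithful distribution with at most $f(n)$ states per variable.*

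The proofs are sketched in Appendix A and given in Appendix B.

## 3 CONSEQUENCES FOR THE LOGIC OF INDEPENDENCE

Call a Boolean combination of independence statements a **sentence**. Strong completeness implies that a Bayesian network entails the same negation-free sentences for discrete and for Gaussian variables. With negation allowed, one might hope to collect the specifically discrete laws in a supplementary calculus. This cannot be done.

**Theorem 5 (Incompleteness)** *The set of sentences which are true in all discrete distributions and false in some Gaussian distribution is not recursively enumerable.*

One might also hope that every failure of discrete faithfulness can be traced to a few of the variables.

**Theorem 6 (Minimal failures)** *For infinitely many $n$ there is a covariance matrix on $n$ variables which has no faithful discrete distribution, although each of its proper margins has one.*

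Meek's method treats the statement $i\perp\!\!\!\perp j\mid K$ as the system of polynomial constraints

$$P(x_i,x_j,x_K)\,P(x_K)=P(x_i,x_K)\,P(x_j,x_K). \tag{$*$}$$

The last theorem shows that these equations alone present no obstacle. The difficulty comes from requiring the solution to be real and nonnegative.

**Theorem 7 (Complex tables)** *For every covariance matrix $\Sigma$ there is a complex valued table on a finite statespace, with sum one and with no zero in any margin, which satisfies $(*)$ exactly when $i\perp\!\!\!\perp j\mid K$ is true in $N(0,\Sigma)$.*

## 4 FINAL REMARKS

The two directions of comparison behave differently. Whether a given list of independence facts belongs to a Gaussian distribution is a question about finitely many real numbers, and is decidable (Tarski 1951). The corresponding discrete question remains undecidable when a Gaussian distribution with those facts is supplied.

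The proof has two limitations. It counts states, so it says nothing about countably infinite statespaces. Also, the matrices $\Sigma_w$ do not come from sparse networks. I leave open whether Theorem 3 holds for Gaussian Bayesian networks with a bounded number of parents per vertex.

## 5 APPENDIX A — PROOF SKETCHES

The construction has a fixed core of seven variables and a second part which depends on the word. The rank of a pair of discrete variables is the rank of their joint probability table.

**Claim 1** *There are statements about the core, satisfied by a Gaussian distribution, which together with one inequality between ranks force a further independence in every discrete distribution. The further independence is false in the Gaussian distribution.*

The statements and the inequality force two observations of a variable to produce no more distinct likelihoods than one observation does. Log-likelihoods add, and a sum of two finite sets of real vectors, each with at least two elements, is larger than either set.

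**Claim 2** *There are statements of the form $s\perp\!\!\!\perp t\mid u$ which force the rank inequality if $w$ does not survive. If $w$ survives, a positive discrete distribution can satisfy them and the core statements while violating the inequality. A Gaussian distribution satisfies them in either case.*

These statements make certain conditional expectation operators carry an orthogonal representation of $\Gamma$. Up to scaling factors, the ranks being compared are those of $J$ and $J^{\mathsf T}WJ$, where $W$ represents $w$. They agree when $W$ is the identity, and otherwise the second can be smaller. The Gaussian distribution uses the trivial representation. The drop in rank changes no independence fact, because the smaller matrix is still nonzero.

**Claim 3** *If the unconstrained covariances are chosen generically, the Gaussian distribution has no unintended independence facts. When $w$ survives, every statement false in it is also false in some positive discrete distribution which satisfies all of the true ones.*

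Claims 1 and 2 give part (ii) of Theorem 2. The product of the distributions in Claim 3 gives part (i).

## 6 APPENDIX B — PROOFS

### 6.1 Preliminaries

I use the following standard facts (see Studený 2005). The independence facts of a distribution are determined by the **elementary** statements $i\perp\!\!\!\perp j\mid K$, where $i,j$ are single variables. Call $i,j$ the **ends** of such a statement, and write $ijK$ for its set of variables. In $N(0,\Sigma)$ the statement holds if and only if $\det\Sigma_{iK,jK}=0$, or equivalently the $(i,j)$ entry of $(\Sigma_{ijK})^{-1}$ is zero. Also, in a Gaussian distribution $A\perp\!\!\!\perp B\mid C$ holds as soon as $i\perp\!\!\!\perp j\mid C$ for all $i\in A$ and $j\in B$.

The **product** of two distributions on the same variables is obtained by drawing from them independently and pairing the two values of each variable. A statement holds in the product if and only if it holds in both factors (Geiger and Pearl 1993). Products of positive distributions are positive.

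For a set $U$ of at least two variables, the **parity distribution on $U$** has density $1+\frac12\prod_{v\in U}x_v$ with respect to independent uniform signs on all variables. It violates $i\perp\!\!\!\perp j\mid K$ exactly when $\{i,j\}\subseteq U\subseteq ijK$.

Given a discrete distribution, let $E_s$ be conditional expectation given the variable or tuple $s$. It is an orthogonal projection on the finite dimensional space $L^2$. Write $[s\,t\,u\cdots]$ for $E_sE_tE_u\cdots$. Then

$$s\perp\!\!\!\perp t\mid u\quad\Longrightarrow\quad[s\,t]=[s\,u\,t].$$

Since $[t\,s]$ is the adjoint of $[s\,t]$, the two have the same rank, and $[s\,t\,s]$ has the same range as $[s\,t]$.

Two results from group theory are needed. For the formulation of the first see Bridson and Wilton (2015, Section 2).

**Lemma 8 (Slobodskoi)** *There is a finitely presented group for which no algorithm decides whether a given word survives.*

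**Lemma 9 (Malcev)** *In a finitely generated group of invertible real matrices, every element other than the identity has a nontrivial image in some finite quotient.*

Thus a word which does not survive acts as the identity in every finite dimensional real representation.

### 6.2 The core

Let $Z=\{z_1,z_2,z_3,z_4\}$ and $V_0=\{a,b,c\}\cup Z$, and write $y$ for the pair $(a,b)$. The **core statements** are:

- (K1) $a\perp\!\!\!\perp b\mid c$;
- (K2) $c\perp\!\!\!\perp y\mid z_j$ for each $j$;
- (K3) $z_1,\dots,z_4$ are mutually independent given $c$;
- (K4) $z_1,\dots,z_4$ are mutually independent given $y$.

The second step of the next proof is a form of the uniqueness argument for latent class models (Kruskal 1977, Allman et al. 2009).

**Lemma 10** *If a discrete distribution satisfies the core statements and $\operatorname{rank}[c\,z_1]\le\operatorname{rank}[a\,b]$, then $z_1\perp\!\!\!\perp z_2\mid z_3$.*

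**Proof** — *Step 1: an algebra.* The ranges of $[c\,a]$ and $[c\,b]$ lie in that of $[c\,y]$, which by (K2) lies in that of $[c\,z_1]$. By (K1), $[a\,b]=[a\,c\,b]$, so $[c\,a]$ and $[c\,b]$ have rank at least $\operatorname{rank}[a\,b]$. The four ranges are therefore one space $L$. Let $n=\dim L$.

Let $\alpha$ range over the likelihoods $P(a=\text{value}\mid c)$, regarded as functions of $c$, and let $\beta$ range over those of $b$. Each family spans $L$. By (K1) the products $\alpha\beta$ are likelihoods of $y$, and so lie in $L$. Thus $L$ is an algebra containing the constants. It consists of all functions of some variable $\bar c$, a function of $c$ which takes values $1,\dots,n$ with positive probabilities $\pi_1,\dots,\pi_n$. Identify $L$ with $\mathbb R^n$ and write $1_i$ for the indicator of $\bar c=i$.

*Step 2: a copy of the algebra in $y$.* Put $A_j=[c\,z_j\,c]$ and $B=[c\,y\,c]$. For $i\ne j$, statements (K3), (K4) and (K2) give in turn

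$$A_iA_j=[c\,z_i\,z_j\,c]=[c\,z_i\,y\,z_j\,c]=B.$$

For distinct $i,j,k$ it follows that $A_iB=A_iA_kA_j=BA_j=A_jA_kA_j=A_jB$. So the $A_j$ preserve the range $L$ of $B$ and agree on it. Their common restriction $A$ has $A^2=B|_L$, and is therefore positive definite.

Define $\varphi=E_yA^{-1}$ on $L$. For $f\in L$, the function $E_{z_j}A^{-1}f$ of $z_j$ has conditional expectation $f$ given $c$. By (K2) it has conditional expectation $\varphi f$ given $y$. Computing the mean of a product of four such functions by (K3) and by (K4) gives

$$E[f_1f_2f_3f_4]=E[(\varphi f_1)(\varphi f_2)(\varphi f_3)(\varphi f_4)]\qquad(f_1,\dots,f_4\in L).$$

Since $\varphi1=1$, this identity covers products of fewer factors as well. Expanding the square gives $E[((\varphi f)(\varphi g)-\varphi(fg))^2]=0$. Thus $\varphi$ is multiplicative, and the $\varphi1_j$ are the indicators of the values $j$ of a function $\bar y$ of $y$.

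Put $r_j=A1_j$. These vectors are nonnegative and form a basis of $\mathbb R^n$. Self-adjointness gives $\pi_ir_j(i)=\pi_jr_i(j)$, and positive definiteness gives $r_j(j)>0$. From $E_y1_i=\varphi r_i$ one has $P(\bar c=i\mid y)=r_i(\bar y)$. By Bayes' rule, the likelihood of a value of $y$ with $\bar y=j$ is proportional to $r_i(j)/\pi_i=r_j(i)/\pi_j$. Hence

$$\text{every nonzero product }\alpha\beta\text{ is a positive multiple of some }r_j. \tag{1}$$

*Step 3: counting likelihoods.* Join $i$ and $j$ when $r_j(i)>0$. This defines an undirected graph on $\{1,\dots,n\}$. Let $I$ be the support of some $\alpha$. As $\beta$ varies, the products $\alpha\beta$ span $\mathbb R^I$. So by (1) at least $|I|$ of the $r_j$ are supported in $I$. Their indices belong to $I$, because $r_j(j)>0$. Thus $r_j$ is supported in $I$ for every $j\in I$, and $I$ is a union of components of the graph. The same is true of the support of each $\beta$.

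Fix a component $C$. On $C$ each $\alpha$ or $\beta$ is either zero or strictly positive. Take logarithms of the strictly positive ones, modulo constants. This gives two finite subsets $\mathcal A,\mathcal B$ of a real vector space. Each has at least $|C|$ elements, since each family spans $\mathbb R^C$. By (1) their sum has at most $|C|$ elements. Ordering the space lexicographically shows that

$$|\mathcal A+\mathcal B|\ge|\mathcal A|+|\mathcal B|-1.$$

Hence $|C|=1$. So each $r_j$ is a multiple of $1_j$, and as $A1=1$ the operator $A$ is the identity.

For $f\in L$ it follows that $\|E_{z_3}f\|^2=\langle f,Af\rangle=\|f\|^2$, so $f$ is a function of $z_3$. Let $h$ be a function of $z_1$. By (K3), $E[h\mid c,z_2,z_3]=E_ch$. This lies in $L$ and is therefore a function of $z_3$, which proves the lemma. □

For small $\tau>0$ put $\omega=\sqrt{2-\tau^4}$. Define a correlation matrix $\Sigma_0(\tau)$ on $V_0$ by

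$$\sigma_{cz_j}=\tau,\quad\sigma_{z_iz_j}=\tau^2,\quad\sigma_{az_j}=\sigma_{bz_j}=\frac\tau\omega,\quad\sigma_{ac}=\sigma_{bc}=\frac{\tau^2}\omega,\quad\sigma_{ab}=\frac{\tau^4}{\omega^2}.$$

**Lemma 11** *There is a constant $\tau_0>0$ such that for $0<\tau<\tau_0$ the distribution $N(0,\Sigma_0(\tau))$ satisfies the core statements, and its true elementary statements are exactly the following consequences of them:*

- *$z_i\perp\!\!\!\perp z_j\mid K$, where $K\setminus Z$ is $\{c\}$ or $\{a,b\}$;*
- *$c\perp\!\!\!\perp a\mid K$ and $c\perp\!\!\!\perp b\mid K$, where $|K\cap Z|=1$;*
- *$a\perp\!\!\!\perp b\mid c$.*

**Proof** — Statements (K1)–(K3) follow from evident identities of the form $\sigma_{st}=\sigma_{su}\sigma_{ut}$. Statement (K4) follows from $2\sigma_{az_1}^2/(1+\sigma_{ab})=\tau^2$.

Let $U\subseteq V_0$ contain $n_c$ members of $\{c\}$, $n_y$ members of $\{a,b\}$ and $n_z$ members of $Z$. Write its correlation matrix as $I+N$. The inverse is $I-N+N^2+O(\tau^3)$. Up to exchanging $a$ and $b$, its off-diagonal entries are as follows.

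| ends | entry |
|---|---|
| $c,z_j$ | $-\tau+O(\tau^2)$ |
| $a,z_j$ | $-\tau/\sqrt2+O(\tau^2)$ |
| $z_i,z_j$ | $(n_c+n_y/2-1)\tau^2+O(\tau^3)$ |
| $c,a$ | $(n_z-1)\tau^2/\sqrt2+O(\tau^3)$ |
| $a,b$ | $n_z\tau^2/2+O(\tau^3)$ |

The displayed coefficient vanishes only for the listed statements and for $a\perp\!\!\!\perp b\mid\emptyset$. The latter is false because $\sigma_{ab}>0$. □

In particular $z_1\perp\!\!\!\perp z_2\mid z_3$ is false. Call the sets $\{c\}\cup Z$, $\{a,b\}\cup Z$ and $\{a,b,c,z_j\}$ the **cells** of the core. The variables of each listed statement lie in a cell.

### 6.3 Method for constructing constraints from a word

A **chain** $(s|u|t)$ is the statement $s\perp\!\!\!\perp t\mid u$ about three single variables, and $u$ is its **middle**. A **mirror** $(s;t,t')$, with **base** $s$, consists of three new variables $q_1,q_2,q_3$ and the eight chains

$$(s|q_1|h),\quad(q_1|h|q_2),\quad(h|q_2|q_3),\quad(h|q_3|s)\qquad\text{for }h\in\{t,t'\}.$$

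These chains give $[s\,h\,s]=[s\,q_1\,h\,q_2\,q_3\,s]=[s\,q_1\,q_2\,q_3\,s]$. A mirror therefore forces

$$[s\,t\,s]=[s\,t'\,s]. \tag{2}$$

From the presentation construct, in the standard way, a finite connected two-dimensional simplicial complex with a vertex $o$ and with fundamental group $\Gamma$. Call two simplices **linked** if one is a face of the other and their dimensions differ by one. A vertex $v$ of a triangle $f$ lies on two edges $e,e'$ of $f$. By barycentric subdivision, $\Gamma$ is the group of closed walks along links from $o$, modulo backtracking and the exchange of $v,e,f$ for $v,e',f$. Represent $w$ by a walk

$$o=s_0,s_1,\dots,s_m=o.$$

Its length is even, so by inserting backtracks one can arrange that $m\ge12$ and that $4$ divides $m$.

A **connection** consists of a finite dimensional Euclidean space $H_s$ for each simplex and a bijective linear isometry $O_{ts}:H_s\to H_t$ for each ordered linked pair, subject to

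$$O_{st}=O_{ts}^{-1},\qquad O_{fe}O_{ev}=O_{fe'}O_{e'v}.$$

Composition along closed walks gives an orthogonal representation of $\Gamma$ on $H_o$, in which $w$ acts as $W=O_{s_ms_{m-1}}\cdots O_{s_1s_0}$. Every finite dimensional orthogonal representation arises in this way, by putting the identity on a spanning tree of the links.

The set $V$ of variables consists of $V_0$, two variables $s$ and $s^*$ for each simplex $s$, variables $p_0,\dots,p_m$, and the new variables of the mirrors below. The **constraints for $w$** are:

- (C1) the chain $(v|e|f)$ for all simplices $v\subset e\subset f$ of dimensions $0,1,2$;
- (C2) the mirror $(s;t,s^*)$ for each ordered linked pair $s,t$;
- (C3) the chain $(p_i|s_i|s_{i+1})$ and the mirror $(s_{i+1};p_i,p_{i+1})$ for $0\le i<m$;
- (C4) the chains $(o|o^*|p_0)$, $(p_0|o|p_m)$ and $(c|p_0|z_1)$;
- (C5) the mirrors $(p_0;c,o)$, $(p_m;p_0,a)$ and $(a;p_m,b)$.

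From now on "chain" means one of these, including the chains inside the mirrors.

**Lemma 12** *If $w$ does not survive, every discrete distribution satisfying the chains has $\operatorname{rank}[c\,z_1]\le\operatorname{rank}[a\,b]$.*

**Proof** — For each simplex put $\Lambda_s=[s\,s^*\,s]$ and let $H_s$ be its range. If $s,t$ are linked, (C2) and (2) give $[s\,t\,s]=\Lambda_s$ and $[t\,s\,t]=\Lambda_t$. The polar decomposition of $[t\,s]$ therefore has the form

$$[t\,s]=O_{ts}\Lambda_s^{1/2}=\Lambda_t^{1/2}O_{ts},$$

where $O_{ts}$ maps $H_s$ isometrically onto $H_t$, vanishes on $H_s^\perp$, and has adjoint $O_{st}$. By (C1),

$$O_{fe}O_{ev}\Lambda_v=[f\,v]=O_{fe'}O_{e'v}\Lambda_v.$$

So these maps form a connection. By Lemma 9, $W$ is the identity on $H_o$. Hence $[s_m\,s_{m-1}\cdots s_0]=\Lambda_o^{m/2}$.

Let $R$ be the range of $[o\,p_0]$. The chain $(o|o^*|p_0)$ gives $R\subseteq H_o$. By (C3), the range of $[s_{i+1}\,p_{i+1}]$ equals that of $[s_{i+1}\,p_i]=[s_{i+1}\,s_i][s_i\,p_i]$. The range of $[o\,p_m]$ is thus $\Lambda_o^{m/2}R$. By the chain $(p_0|o|p_m)$, the range of $[p_0\,p_m]$ is $E_{p_0}\Lambda_o^{m/2}R$.

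If $g\in R$ and $E_{p_0}\Lambda_o^{m/2}g=0$, then $\Lambda_o^{m/2}g$ is orthogonal to $R$, and in particular to $g$. As $\Lambda_o$ is positive definite on $H_o$, this forces $g=0$. So $\operatorname{rank}[p_0\,p_m]=\dim R$. The mirrors (C5) and the chain $(c|p_0|z_1)$ now give

$$\operatorname{rank}[a\,b]=\operatorname{rank}[a\,p_m]=\operatorname{rank}[p_0\,p_m]=\operatorname{rank}[p_0\,o]=\operatorname{rank}[p_0\,c]\ge\operatorname{rank}[c\,z_1].\quad\square$$

Define an undirected graph on $V$ by calling two variables **adjacent** if both lie in $V_0$ or both occur in one chain. From here on, edges and triangles are those of this graph. A **fan** is a triple $(S,u,T)$, with $S$ and $T$ nonempty, such that $(s|u|t)$ is a chain for all $s\in S$ and $t\in T$.

**Lemma 13** *(i) Every triangle not contained in $V_0$ is the set of variables of exactly one chain.*

*(ii) Every clique of size four is contained in $V_0$.*

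*(iii) If a chain contains two variables of $V_0$, they are its ends, and they are $\{c,z_1\}$ or $\{a,b\}$.*

*(iv) In a fan neither $S$ nor $T$ contains an edge. The fan meets $V_0$ in at most one variable, in $\{c,z_1\}$, or in $\{a,b\}$.*

**Proof** — Part (iii) is read from the list of constraints. In every mirror $(s;t,t')$ on the list, $t$ and $t'$ are nonadjacent. So the neighbours of each $q_i$ form a chordless four-cycle, whose edges give the four chains containing $q_i$. This proves (i) and (ii) for cliques containing a new variable of a mirror.

Delete those variables. The neighbours of $p_0$ are then $o,o^*,s_1,p_m,c,z_1$, and the edges among them are $oo^*$, $os_1$, $op_m$ and $cz_1$. The neighbours of $p_m$ are $o,p_0,a$, with the single edge $op_0$. For $0<i<m$ the neighbours of $p_i$ are $s_i,s_{i+1}$. This proves (i) and (ii) for cliques containing some $p_i$.

Delete these too. What remains is $V_0$ and, disconnected from it, the inclusion graph of the simplices with the pendant vertices $s^*$. The latter has no clique of size four, and its triangles are the chains (C1).

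For (iv), an edge inside $S$ or $T$ would give a clique of size four not contained in $V_0$. Two core variables of a fan are adjacent, so they lie in one of its chains, and (iii) applies. □

### 6.4 Solving the constraints in matrices

A **solution** assigns a dimension $d_s$ to each variable occurring in a chain. To each pair $s,t$ occurring together in a chain it assigns a nonzero real $d_s\times d_t$ matrix $M_{st}$, such that $M_{ts}=M_{st}^{\mathsf T}$ and

$$M_{st}=M_{su}M_{ut}\quad\text{for every chain }(s|u|t).$$

Below, $e_1,e_2,\dots$ are the standard basis vectors, and norms are operator norms.

**Lemma 14** *Let $0<\delta\le\frac12$ and $\varepsilon=\delta^3$. Take a connection with all spaces equal to $\mathbb R^N$, a nonzero $d\times d$ matrix $D$ with $\|D\|\le\varepsilon^3/2$, and a number $\zeta>0$. Suppose that an $N\times d$ matrix $J$ satisfies*

$$J^{\mathsf T}J=\rho^2I\ \text{ with }\tfrac12\le\rho\le1,\qquad\varepsilon^{m+4}J^{\mathsf T}WJ=\zeta e_1e_1^{\mathsf T}.$$

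*Then there is a solution with $M_{cz_1}=D$ and $M_{ab}=\zeta$, in which every dimension is $1$, $d$ or $N$ and every matrix has norm at most $\delta$. If $N=d=1$ and all the data are positive, so is the solution.*

**Proof** — Give dimension $N$ to each $s$ and $s^*$, dimension $d$ to $c$, $z_1$ and each $p_i$, and dimension $1$ to $a$ and $b$. For linked $s,t$ and for $v\subset e\subset f$ put

$$M_{ts}=\varepsilon O_{ts},\qquad M_{ss^*}=\varepsilon I,\qquad M_{fv}=\varepsilon^2O_{fe}O_{ev}.$$

The last matrix does not depend on $e$. Put

$$M_{o^*p_0}=\varepsilon J,\qquad M_{op_0}=\varepsilon^2J,\qquad M_{cp_0}=\rho\varepsilon^2I,\qquad M_{p_0z_1}=D/(\rho\varepsilon^2),$$

and recursively $M_{s_{i+1}p_{i+1}}=M_{s_{i+1}p_i}=M_{s_{i+1}s_i}M_{s_ip_i}$. Then $M_{op_m}=\varepsilon^{m+2}WJ$. Finally put

$$M_{p_0p_m}=\zeta e_1e_1^{\mathsf T},\qquad M_{p_ma}=\zeta e_1,\qquad M_{ab}=\zeta,\qquad M_{cz_1}=D.$$

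These matrices are nonzero, have norm at most $\varepsilon$, and satisfy the chains outside the mirrors.

For each mirror $(s;t,t')$ one has $M_{st}M_{ts}=M_{st'}M_{t's}$. In (C2) the common value is $\varepsilon^2I$, and in (C3) the two matrices are equal. In (C5) the common values are $\rho^2\varepsilon^4I$, $\zeta^2e_1e_1^{\mathsf T}$ and $\zeta^2$. Give the new variables of the mirror dimension $d_s$, and for $h\in\{t,t'\}$ put

$$M_{sq_1}=M_{sq_3}=M_{q_3q_2}=\delta I,\qquad M_{q_1h}=M_{q_3h}=\frac{M_{sh}}\delta,$$

$$M_{q_2h}=\frac{M_{sh}}{\delta^2},\qquad M_{q_1q_2}=\frac{M_{sh}M_{hs}}{\delta^3}.$$

The last matrix does not depend on $h$. The eight chains hold, and the norms are at most $\delta$. □

### 6.5 The Gaussian distribution and its independence facts

Choose a rational $\delta$ with $0<\delta<1/|V|$, so small that $\tau=\varepsilon^{(m+4)/4}$ is less than $\tau_0$. Since $m\ge12$, one has $\tau\le\varepsilon^3/2$. Apply Lemma 14 with $N=d=1$, all $O_{ts}=1$, and

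$$J=\rho=1/\omega,\qquad D=\tau,\qquad\zeta=\tau^4/\omega^2.$$

The solution agrees with $\Sigma_0(\tau)$ on the pairs $cz_1$ and $ab$. Together they assign a number $\sigma_{st}\in(0,\delta]$ to each edge. Put ones on the diagonal and regard the entries on nonadjacent pairs as indeterminates. Choose values for them in $(-\delta,\delta)$ such that

$$\det\Sigma_{iK,jK}\text{ vanishes only if it is the zero polynomial.} \tag{3}$$

The resulting matrix $\Sigma$ is positive definite by diagonal dominance. Generic matrices near the identity are used in a similar way by Lněnička and Matúš (2007) and Boege (2022).

To obtain rational entries, multiply by $\omega$ the variables $a,b,p_0,\dots,p_m$ and the new variables of every mirror based at one of them. The formulas above show that $\sigma_{st}$ is a rational multiple of $\omega$ if exactly one end of the edge is rescaled, and is rational otherwise. Since $\omega^2$ is rational, all prescribed covariances become rational. The remaining ones are found by enumerating small rational values until (3) holds. This search ends, since only finitely many nonzero polynomials must be avoided. The result is $\Sigma_w$. Rescaling does not affect independence, so I continue to work with $\Sigma$.

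Say that $i\perp\!\!\!\perp j\mid K$ is a **fan statement** if there is a fan $(S,u,T)$ with $j\in S$, $i\in T$ and $S\cup\{u\}\cup T=ijK$. Such a statement follows from $S\perp\!\!\!\perp T\mid u$.

**Lemma 15** *The true elementary statements of $N(0,\Sigma)$ are exactly the fan statements and the statements listed in Lemma 11.*

**Proof** — Every chain holds, so $S\perp\!\!\!\perp T\mid u$ holds for every fan. Statements inside $V_0$ are settled by Lemma 11. I show by induction on $|K|$ that a true statement $i\perp\!\!\!\perp j\mid K$ with $ijK\not\subseteq V_0$ is a fan statement.

By (3) its minor is the zero polynomial. If $i,j$ were nonadjacent, the indeterminate $\sigma_{ij}$ would have the nonzero coefficient $\det\Sigma_K$. So $i,j$ are adjacent. Since $\sigma_{ij}>0$, the set $K$ is nonempty.

*Case 1: some $v\in K$ is nonadjacent to an end, say $i$.* Put $K'=K\setminus\{v\}$. The indeterminate $\sigma_{iv}$ occurs once in $\Sigma_{iK,jK}$, with cofactor $\pm\det\Sigma_{vK',jK'}$. So $v\perp\!\!\!\perp j\mid K'$ is true. By contraction and decomposition, so is $i\perp\!\!\!\perp j\mid K'$.

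These two statements do not both lie in $V_0$, since $i,v$ are nonadjacent. By induction one is a fan statement. By Lemma 13(iii), its middle and $j$ are not both in $V_0$. So neither statement lies in $V_0$, and both are fan statements. Let the fans be $(S,u,T)$ and $(S',u',T')$, with $j\in S\cap S'$, $i\in T$ and $v\in T'$.

Suppose $u\ne u'$. The variable $u'\in K'$ is adjacent to $j$, so it lies in $T$ by Lemma 13(iv). Thus $(j|u|u')$ is a chain. By symmetry so is $(j|u'|u)$, contrary to Lemma 13(i). Hence $u=u'$, and $(S\cap S',u,T\cup T')$ is the required fan.

*Case 2: every member of $K$ is adjacent to both ends.* Choose $v\in K$ with $\{i,j,v\}\not\subseteq V_0$. By Lemma 13(ii), $v$ is adjacent to no member of $K'=K\setminus\{v\}$. Suppose $K'$ is nonempty. Then

$$\sigma_{ij}=\Sigma_{i,K}(\Sigma_K)^{-1}\Sigma_{K,j}$$

holds identically in the vector $\Sigma_{K',v}$, with the other entries fixed. Differentiating at $\Sigma_{K',v}=0$ gives

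$$(\Sigma_{K'})^{-1}\bigl(\sigma_{iv}\Sigma_{K',j}+\sigma_{jv}\Sigma_{K',i}\bigr)=0.$$

This is impossible, since all entries inside the parentheses are positive. So $K=\{v\}$ and $\sigma_{ij}=\sigma_{iv}\sigma_{vj}$. The triangle $\{i,j,v\}$ carries a chain by Lemma 13(i). The ends of a chain have strictly the smallest of its three correlations, so the middle is $v$. □

### 6.6 A faithful discrete distribution when the word survives

First I construct a distribution on the core. Let $\Omega=\{-1,1\}^2$, and for small $\theta>0$ let $Q$ be the distribution on $\Omega\times\Omega$ with

$$Q(x,x')\propto\exp\bigl(\theta(x_1+x_2)(x_1'+x_2')\bigr).$$

Let $\mu$ be either margin of $Q$, and put $\kappa(x,x')=Q(x,x')/(\mu(x)\mu(x'))$. The exponential series shows that $\kappa$ is the kernel of a positive semidefinite operator on $L^2(\mu)$. This operator fixes the constants. Let $r$ be the kernel of its positive semidefinite square root. Then $r$ is symmetric and

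$$\sum_z r(x,z)\mu(z)=1,\qquad\sum_z r(x,z)r(z,x')\mu(z)=\kappa(x,x').$$

As $\theta\to0$, $\mu$ tends to the uniform distribution, and $\kappa$ and $r$ tend to $1$. Also

$$r(x,\cdot)\ne r(x',\cdot)\quad\text{whenever }x_1+x_2\ne x_1'+x_2', \tag{4}$$

because the corresponding rows of $\kappa$ differ.

Let $c$, $y=(a,b)$ and each $z_j$ take values in $\Omega$. With respect to the product of six copies of $\mu$, give them the density

$$\prod_jr(c,z_j)+\prod_jr(y,z_j)-\sum_x\mu(x)\prod_jr(x,z_j)+\sum_j\bigl(r(c,z_j)-1\bigr)\bigl(r(y,z_j)-1\bigr)-3\bigl(\kappa(c,y)-1\bigr).$$

This tends to $1$, so it is positive for small $\theta$. Integration shows that its margins on $(c,Z)$, on $(y,Z)$ and on $(c,y,z_j)$ are

$$\prod_jr(c,z_j),\qquad\prod_jr(y,z_j),\qquad r(c,z_j)r(y,z_j). \tag{5}$$

Thus (K2)–(K4) hold. The pair $(c,y)$ has law $Q$, so (K1) holds too. Call this distribution $P_0$. In it $a$ and $b$ are uniform signs, and

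$$\zeta=E[ab]=E\tanh^2\bigl(\theta(c_1+c_2)\bigr)>0.$$

The next lemma extends $P_0$ by small orthogonal terms. Such perturbations of independence are used for binary variables by Matúš (2018).

**Lemma 16** *If $w$ survives, then for small $\theta$ the distribution $P_0$ extends to a positive discrete distribution $P$ on $V$ with the following properties for every fan $(S,u,T)$.*

*(i) $S\perp\!\!\!\perp T\mid u$ holds in $P$.*

*(ii) If $i,j$ are adjacent, $ijK$ lies in the fan, and $u\notin K$, then $i\perp\!\!\!\perp j\mid K$ fails in $P$.*

**Proof** — For $v\in V_0$ let $\mu_v$ be the margin of $P_0$. Let $\psi_v$ be a column vector listing an orthonormal basis of the mean-zero functions in $L^2(\mu_v)$, with $\psi_a=a$ and $\psi_b=b$. Relative to the products of their margins, $(a,b)$ has density $1+\zeta ab$, and $(c,z_1)$ has density $1+\psi_c^{\mathsf T}D\psi_{z_1}$ for a nonzero $3\times3$ matrix $D$. Both $\zeta$ and $D$ tend to zero with $\theta$.

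Let $F$ be a finite quotient in which $w$ is nontrivial. In the regular representation on $\mathbb R^F$, the word acts as a permutation matrix $W_F$ without fixed points. The form $g^{\mathsf T}W_Fg$ is $0$ at a basis vector and $1$ at a constant unit vector. So it takes every value in $[0,1]$ on the unit sphere.

Given $\delta$, take $\theta$ so small that $\zeta\le\varepsilon^{m+4}$ and $\|D\|\le\varepsilon^3/2$. (This $\delta$ is unrelated to the one in Section 6.5.) Choose unit vectors $g_1,g_2,g_3$ at which the form equals $\zeta/\varepsilon^{m+4},0,0$. Take a connection for the representation $\mathbb R^F\otimes\mathbb R^3$, so that $W=W_F\otimes I$, and define $Je_k=g_k\otimes e_k$. Lemma 14 applies with $\rho=1$ and gives a solution $(M_{st})$.

For $v\notin V_0$ let $\mu_v$ be uniform on $\{-1,1\}^{d_v}$, and let $\psi_v$ be the vector of coordinates. Put $\eta_{st}=\psi_s^{\mathsf T}M_{st}\psi_t$. Let $f_0$ be the density of $P_0$ with respect to $\bigotimes_{v\in V_0}\mu_v$. Define the density of $P$ with respect to $\bigotimes_{v\in V}\mu_v$ to be

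$$f_0+\sum_{\text{edges }st\not\subseteq V_0}\eta_{st}+\sum_{\text{chains }(s|u|t)}(\eta_{su}\eta_{ut}-\eta_{st}),$$

where each edge and each chain is counted once. The dimensions do not depend on $\delta$ or $\theta$, the $\psi_v$ stay bounded, and $f_0\to1$. So the density is positive if first $\delta$ and then $\theta$ are chosen small enough.

Each added term integrates to zero in each of its variables. For the middle of a chain this is the equation $M_{st}=M_{su}M_{ut}$. Each added term also involves a variable outside $V_0$. So $P$ is a distribution with margin $P_0$.

By Lemma 13(iv), the edges inside a fan are the pairs $su$, $ut$, $st$ with $s\in S$ and $t\in T$, and the chains inside it are the $(s|u|t)$. The margin of $f_0$ on the fan is $1$, plus $\eta_{st}$ if the fan contains a core edge $st$. The density of $P$ on the fan is therefore

$$\Bigl(1+\sum_{s\in S}\eta_{su}\Bigr)\Bigl(1+\sum_{t\in T}\eta_{ut}\Bigr). \tag{6}$$

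This proves (i).

For (ii) there are two cases up to symmetry. Suppose $i\in S$ and $j\in T$. By (6) the density on $ijK$ is $1+\eta_{ij}+\alpha+\beta+\gamma$, where

$$\alpha=\sum_{t\in T\cap K}\eta_{it},\qquad\beta=\sum_{s\in S\cap K}\eta_{sj},\qquad\gamma=\sum_{s\in S\cap K,\ t\in T\cap K}\eta_{st}.$$

The constraint $(*)$ reduces to $\eta_{ij}(1+\gamma)=\alpha\beta$. Integrating over $K$ with respect to the product measure gives $\eta_{ij}=0$, which is false.

Suppose instead that $i=u$ and $j\in T$, and put $\alpha=\sum_{t\in T\cap K}\eta_{ut}$. The conditional density of $j$ given $u$ and $K$ is $1+\eta_{uj}/(1+\alpha)$. Independence would give $\eta_{uj}=(1+\alpha)h$ for a function $h$ not depending on $u$. Integrating over $u$ gives $h=0$, and so $\eta_{uj}=0$, which is again false. □

**Lemma 17** *If $w$ survives, some positive discrete distribution is faithful to $\Sigma$.*

**Proof** — Call a positive discrete distribution **admissible** if it satisfies every statement true in $N(0,\Sigma)$. By Lemmas 15 and 16, $P$ is admissible. It suffices to find, for each elementary statement $i\perp\!\!\!\perp j\mid K$ false in $N(0,\Sigma)$, an admissible distribution violating it. The product of these distributions is then faithful. Put $U=ijK$.

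If no true elementary statement has ends $i,j$, use the parity distribution on $\{i,j\}$. This covers all nonadjacent pairs, and also the pairs $az_k$ and $bz_k$.

If $U$ lies in no fan and in no cell of the core, then no true elementary statement contains all of $U$. Use the parity distribution on $U$.

If $i,j$ are adjacent and $U$ lies in a fan $(S,u,T)$, then $u\notin K$, since otherwise the statement would be true. Use $P$ and Lemma 16(ii).

There remain the following false statements with $U$ in a cell.

1. *The ends are $a,b$ and $K$ contains some $z_k$.* Use the parity distribution on $\{a,b,z_k\}$. The only true statements with both ends in this set are $a\perp\!\!\!\perp b\mid c$ and fan statements with ends $a,b$. None contains $z_k$, by Lemma 13(iv). So this distribution is admissible.

2. *The ends are $a,b$ and $K$ is empty.* Use $P$, in which $E[ab]>0$.

3. *The ends are $c,a$ and $K\subseteq\{b\}$,* or the same with $a,b$ exchanged. Use $P$. The law of $a$ given $c$ and $K$ is its law given $c$, which depends on $c$.

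4. *The ends are $c,z_k$.* Use $P$ and (5). If $K\subseteq Z$, the density of $z_k$ given $c$ and $K$ is $r(c,\cdot)$. If $K\subseteq\{a,b\}$, the density of $c$ given $z_k$ and $K$ is $r(z_k,\cdot)$. In both cases (4) shows dependence.

5. *The ends are two members of $Z$, and $K$ contains neither $c$ nor both of $a,b$.* Use $P$. Given $K$ and $y$, the ends are independent with common density $r(y,\cdot)$. Given $K$ alone, $a+b$ is not constant. So by (4) the probability given $y$ of some state of an end has positive conditional variance. This variance is the conditional covariance of the indicators that the two ends take that state. □

### 6.7 Undecidability and its consequences

**Proof of Theorem 2** — The matrix $\Sigma_w$ is computed in Section 6.5. For a fixed presentation, $|V|$ is linear in $m$, and $m$ can be taken at most linear in the length of $w$. Part (i) is Lemma 17.

Suppose $w$ does not survive. A discrete distribution faithful to $\Sigma_w$ would satisfy the core statements and the chains. By Lemmas 12 and 10 it would satisfy $z_1\perp\!\!\!\perp z_2\mid z_3$. This statement is false in $N(0,\Sigma_w)$ by Lemma 11. □

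**Proof of Theorem 3** — Apply Theorem 2 to the group of Lemma 8. □

**Proof of Theorem 4** — The independence facts of a rational matrix are computable from its minors. On a given finite statespace, the existence of a faithful distribution is a finite system of polynomial equations and inequalities, and so is decidable (Tarski 1951). If the theorem failed for $f$, one could decide whether $w$ survives by testing $\Sigma_w$ on the statespace with $f(|V|)$ states per variable, allowing zero probabilities. This contradicts Lemma 8. □

**Proof of Theorem 5** — Let $S_w$ be the sentence saying that the core statements and the chains together imply $z_1\perp\!\!\!\perp z_2\mid z_3$. It is false in $N(0,\Sigma_w)$. By Lemmas 10, 12 and 17, it is true in all discrete distributions exactly when $w$ does not survive. The surviving words can be enumerated by listing homomorphisms to finite groups. For the group of Lemma 8 the other words therefore cannot be enumerated. □

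**Proof of Theorem 6** — Faithfulness passes to margins. Suppose every minimal failure had at most $n_0$ variables. Then a matrix would have a faithful discrete distribution exactly when all its margins on at most $n_0$ variables do. This depends only on the independence facts of those margins, for which there are finitely many possibilities. A finite table would then decide the problem, contrary to Theorem 3. □

**Proof of Theorem 7** — The proof uses quadratic Gauss sums, the classical finite analogue of Gaussian integrals. Consider the subring of $\mathbb R$ generated by $\frac12$, the entries of $\Sigma$, and the inverses of its nonzero minors. It is finitely generated, so its quotient by a maximal ideal is a finite field $\mathbb F_q$. Here $q$ is odd, and a minor vanishes in $\mathbb F_q$ exactly when it vanishes in $\mathbb R$.

Let $n$ be the number of variables and $\chi$ a nontrivial additive character of $\mathbb F_q$. For $x\in\mathbb F_q^n$ put

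$$P(x)=q^{-n}\sum_{t\in\mathbb F_q^n}\chi(t^{\mathsf T}\Sigma t-2t^{\mathsf T}x).$$

Summing over a coordinate of $x$ forces the same coordinate of $t$ to be zero. So the table has sum one, and its margin on $U$ is given by the same formula for $\Sigma_U$. Completing the square gives

$$P(x_U)=g_U\,\chi\bigl(-x_U^{\mathsf T}(\Sigma_U)^{-1}x_U\bigr),$$

where the constant $g_U$ is nonzero because the margin has sum one.

Take $U=ijK$. Since $P(x_K)\ne0$, the constraint $(*)$ says that for each $x_K$ the table in $(x_i,x_j)$ has rank one. Up to nonzero row and column factors this table is $\chi(-2\lambda x_ix_j)$, where $\lambda$ is the $(i,j)$ entry of $(\Sigma_U)^{-1}$. It has rank one exactly when $\lambda=0$, that is, when $i\perp\!\!\!\perp j\mid K$ is true in $N(0,\Sigma)$. □
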